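\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tv}{\mathrm{TV}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Dtrain}{\mathcal{D}_{\mathrm{train}}}
\newcommand{\Dinfer}{\mathcal{D}_{\mathrm{infer}}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Task Generalization With One Likelihood Comparison:\\
A Short Proof That $\tilde O(D)$ Tasks Generalize to $D^T$ Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autoregressive compositional task consists of $T$ steps, each chosen from $D$ subtasks. Abedsoltan et al.\ (2025) proved that a learner trained on $\tilde O(D)$ random tasks can identify any of the $D^T$ tasks from logarithmically many demonstrations. Their proof uses different algorithms and different arguments for training and for inference. Is one enough? We show that it suffices, in both phases, to pick the most likely subtask separately at each step. The whole analysis is Markov's inequality, the Cauchy--Schwarz inequality and a union bound. It proves the theorem with its original assumptions and constants, and it gives the finite-sample version at the same time.
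\end{abstract}

\section{Introduction}

Language models can often solve a new task from a few demonstrations when the task is assembled from familiar steps. \citet{abedsoltan} model this with \emph{AutoRegressive Compositional} (ARC) task classes. A task produces $T$ tokens, and each token is drawn from one of $D$ conditional distributions that the learner does not know in advance. Their main theorem says that $D\ln(100DT)$ random training tasks are enough to generalize to the class of $D^T$ tasks.

The reason is that so many random tasks contain every subtask, as in coupon collecting. Most of the original proof, however, goes into identifying subtasks from samples, and it does so twice. In training, it filters hypotheses by their support and then maximizes likelihood; the analysis uses the law of large numbers and Pinsker's inequality. At inference, it runs a knockout tournament of total variation tests; the analysis uses Hoeffding's inequality. Each stage proceeds by induction on the step, since it compares joint distributions built from earlier estimates. A third algorithm is introduced for the finite-sample bound. This leads us to ask:

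\medskip
\textit{Can one rule and one estimate do all of this, with no loss in the constants?}
\medskip

They can. A demonstration already contains the tokens preceding step $t$, so a candidate for step $t$ can be scored without estimating any other step. When a wrong candidate is compared with the true one, the unknown distribution of those earlier tokens cancels from the likelihood ratio. The classical Bhattacharyya bound then shows that a candidate at total variation distance $\varepsilon$ ties or beats the truth on $n$ samples with probability at most $e^{-n\varepsilon^2/2}$. This is exactly the exponent that the theorem requires.

\medskip
\noindent This paper contributes the following:
\begin{itemize}
\item We give a self-contained proof of the theorem (Appendix~\ref{app:main}). It needs no support recovery, law of large numbers, KL divergence, tournament or induction over steps.
\item The same proof yields a finite-sample bound, and a number of inference-time demonstrations that does not grow with the number of training tasks (Section~\ref{sec:main}).
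\end{itemize}

\section{Related Works}

\subsection{Composition and Generalization}

The model, the theorem and the parity example are due to \citet{abedsoltan}, whose proof is the only earlier one we know of. We keep their plan of collecting subtasks during training and selecting among them at inference. We also keep their coupon-collector estimate, and maximum likelihood is already part of their training stage. What we replace is the pair of identification arguments.

\citet{tong} also reach an unseen composite task by identifying its steps one at a time. They take the subtasks to be supported by pretraining and obtain almost-sure bounds for sufficiently many demonstrations. The theorem considered here asks for explicit numbers of training tasks and demonstrations.

\subsection{Testing and Learning with Likelihoods}

The estimate we use is classical. Bounding a testing error by the mean square root of a likelihood ratio is known as the Bhattacharyya bound \citep{bhattacharyya,chernoff,kailath}. See \citet{hellman} for finitely many hypotheses, and \citet{kailath} or \citet{sason} for the comparison with total variation. We prove the form we need in full.

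The same device underlies Hellinger guarantees for maximum likelihood, such as Proposition~2.1 of \citet{foster} for sequential data, where unknown common factors also cancel. Applied to all $D^T$ tasks at once, that guarantee has complexity term $T\ln D$, whereas the theorem needs a logarithm of $T$. We therefore take the union bound over the $DT$ individual subtasks. \citet{xu} use such a coordinatewise union bound for product classes, to control joint KL risk under bounded log-likelihood ratios. Our contribution is the observation that these standard ideas cover both phases of the ARC theorem, with its constants.

\section{Theoretical Framework for Task Generalization}\label{sec:theory}

This section recalls the setting of \citet{abedsoltan}, states the theorem and describes our learner.

\subsection{Preliminaries and Notations}

Write $[n]=\{1,\dots,n\}$. For a sequence $\bm y$, write $\bm y_{1:t}=(y_1,\dots,y_t)$ and $\bm y_{<t}=\bm y_{1:t-1}$. Distributions $p,q$ on a finite set have \textbf{total variation distance} $\tv(p,q)=\frac12\sum_z|p(z)-q(z)|$. We identify each parameter with the conditional distribution it indexes, so distinct parameters mean distinct conditional distributions.

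\subsection{AutoRegressive Compositional Structure}

\begin{definition}[ARC task class]
Fix a finite input set $\mathcal X$ with a distribution $P_x$, and a finite token set $\mathcal Y$. For each $t\in[T]$, let $\Theta_t$ be a set of $D$ conditional distributions $\mathcal X\times\mathcal Y^{t-1}\to\Delta(\mathcal Y)$, called \emph{subtasks}; here $\Delta(\mathcal Y)$ is the set of distributions on $\mathcal Y$. The class $ARC(D,T)$ is $\mathcal F=\Theta_1\times\dots\times\Theta_T$. A \emph{demonstration} of a task $\theta\in\mathcal F$ is a sample $(\bm x,\bm y)$ from $P_\theta=P_{\theta_{1:T}}$, where
\begin{equation}\label{eq:joint}
P_{\theta_{1:t}}(\bm x,\bm y_{1:t})=P_x(\bm x)\prod_{s=1}^tP_{\theta_s}(y_s\mid\bm x,\bm y_{<s}).
\end{equation}
\end{definition}

Thus $P_{\theta_{1:t}}$ is the law of a demonstration truncated after $t$ tokens. We write $P_{\theta_{1:t-1},\zeta}$ for \eqref{eq:joint} with the last factor replaced by another conditional distribution $P_\zeta$.

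\subsection{Task Generalization}

\paragraph{Training Phase.}
The learner is given hypothesis classes $\Xi_t\supseteq\Theta_t$, but not the sets $\Theta_t$. Tasks $\theta^1,\dots,\theta^{n_\theta}$ are drawn independently and uniformly from $\mathcal F$. The learner sees $\Dtrain=(\cD_1,\dots,\cD_{n_\theta})$, where $\cD_i$ consists of $n_x$ independent demonstrations of $\theta^i$.

\paragraph{Inference Phase.}
The learner receives a list $\Dinfer$ of $\ell$ fresh independent demonstrations of a test task $\tilde\theta\in\mathcal F$, and must output $\tilde\theta$. The test task may be fixed in advance. It may also be chosen by any fixed, possibly randomized, rule that looks at $\theta^1,\dots,\theta^{n_\theta}$, for example to ensure that it is unseen.

\subsection{Main Result: Exponential Task Generalization}\label{sec:main}

The hypotheses are those of \citet[Assumption~3.2]{abedsoltan}.

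\begin{assumption}[Compositional Identifiability]\label{assm}
There is a $c>0$ such that, for all $t\in[T]$:
\begin{enumerate}
\item \textbf{Finiteness.} The class $\Xi_t$ is finite.
\item \textbf{Identifiability.} For all $\theta\in\mathcal F$ and $\zeta\in\Xi_t\setminus\{\theta_t\}$, the distance
$\tv(P_{\theta_{1:t}},P_{\theta_{1:t-1},\zeta})$
is positive. If moreover $\zeta\in\Theta_t$, it is at least $c$.
\end{enumerate}
\end{assumption}

Put $H=\max_t|\Xi_t|$. Item~2 involves finitely many positive distances, so they have a common lower bound $r>0$.

\begin{theorem}[Exponential Task Generalization]\label{thm}
There is a learner $\mathcal A$, depending only on $\Xi_1,\dots,\Xi_T$, such that under Assumption~\ref{assm}, for all $n_\theta,n_x,\ell\ge1$,
\begin{equation}\label{eq:bound}
\Pr\bigl[\mathcal A(\Dinfer;\Dtrain)\ne\tilde\theta\bigr]
\le DT\,e^{-n_\theta/D}+n_\theta TH\,e^{-n_xr^2/2}+DT\,e^{-\ell c^2/2}.
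\end{equation}
In particular, if $n_\theta\ge D\ln(100DT)$ and $\ell\ge2\ln(100Tn_\theta)/c^2$, then
\begin{equation}\label{eq:limit}
\lim_{n_x\to\infty}\Pr\bigl[\mathcal A(\Dinfer;\Dtrain)\ne\tilde\theta\bigr]\le0.02.
\end{equation}
The probabilities are over the tasks and all demonstrations.
\end{theorem}

Statement \eqref{eq:limit} is Theorem~3.3 of \citet{abedsoltan}. To define our learner, score a candidate $\zeta\in\Xi_t$ on a list $\cD$ of demonstrations by its \textbf{step-$t$ likelihood}
\[
L_t(\zeta;\cD)=\prod_{(\bm x,\bm y)\in\cD}P_\zeta(y_t\mid\bm x,\bm y_{<t}).
\]
For each $t$, the learner stores the best candidate for each training task, and then returns the best stored candidate for the test task:
\begin{equation}\label{eq:learner}
\hat\Theta_t=\Bigl\{\argmax_{\zeta\in\Xi_t}L_t(\zeta;\cD_i):i\in[n_\theta]\Bigr\},
\qquad
\mathcal A(\Dinfer;\Dtrain)_t=\argmax_{\zeta\in\hat\Theta_t}L_t(\zeta;\Dinfer).
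\end{equation}
Ties are broken by a fixed order on $\Xi_t$. Appendix~\ref{app:main} contains the proof.

\begin{remark}
By \eqref{eq:bound}, the smaller threshold $\ell\ge2\ln(100DT)/c^2$ already gives \eqref{eq:limit}. The bound also implies the separately proved Theorem~B.2 of \citet{abedsoltan}, which is \eqref{eq:bound} with $n_\theta T$ in place of $DT$ in the last term. Indeed, this is immediate if $n_\theta\ge D$, and otherwise the first term of both bounds is at least $T(D-n_\theta)\ge1$. Finally, the original tests compute expectations under $P_x$, while \eqref{eq:learner} does not need to know $P_x$.
\end{remark}

\subsection{Example: Sparse Parity Problem}

Let $\bm x$ be uniform on $\{0,1\}^d$. Given secret indices $(i_1,\dots,i_k)\in[d]^k$, the chain of thought for their parity is $y_t=y_{t-1}\oplus x_{i_t}$, with $y_0=0$. These tasks form an $ARC(d,k)$ class. \citet[Corollary~3.5]{abedsoltan} use $\ell\ge8\ln(100kn_\theta)$ demonstrations for it. Here the likelihood comparison can be computed exactly.

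\begin{corollary}\label{cor}
For this class, with any hypothesis classes satisfying Assumption~\ref{assm}, the learner \eqref{eq:learner} satisfies \eqref{eq:limit} whenever $n_\theta\ge d\ln(100dk)$ and $\ell\ge\log_2(100dk)$.
\end{corollary}

\section{Conclusions}

Exponential task generalization in ARC classes follows from two elementary facts:
\begin{itemize}
\item \textbf{Coverage.} With high probability, $\tilde O(D)$ random tasks contain all $DT$ subtasks.
\item \textbf{Comparison.} A wrong subtask is exponentially unlikely to explain a step as well as the true one does, whichever subtasks produced the earlier steps.
\end{itemize}
The resulting learner simply minimizes next-token log loss in both phases. Like the original theorem, the result concerns a learner with finite hypothesis classes and makes no claim about the training dynamics of Transformers.

\begin{thebibliography}{9}

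\bibitem[Abedsoltan et al.(2025)]{abedsoltan}
A.~Abedsoltan, H.~Zhang, K.~Wen, H.~Lin, J.~Zhang, and M.~Belkin.
Task generalization with autoregressive compositional structure: Can learning from $D$ tasks generalize to $D^T$ tasks?
In \emph{ICML}, 2025. arXiv:2502.08991.

\bibitem[Bhattacharyya(1943)]{bhattacharyya}
A.~Bhattacharyya.
On a measure of divergence between two statistical populations defined by their probability distributions.
\emph{Bull. Calcutta Math. Soc.}, 35, 1943.

\bibitem[Chernoff(1952)]{chernoff}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
\emph{Ann. Math. Statist.}, 23(4), 1952.

\bibitem[Foster et al.(2024)]{foster}
D.~J. Foster, A.~Block, and D.~Misra.
Is behavior cloning all you need? Understanding horizon in imitation learning.
arXiv:2407.15007, 2024.

\bibitem[Hellman and Raviv(1970)]{hellman}
M.~E. Hellman and J.~Raviv.
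Probability of error, equivocation, and the Chernoff bound.
\emph{IEEE Trans. Inform. Theory}, 16(4), 1970.

\bibitem[Kailath(1967)]{kailath}
T.~Kailath.
The divergence and Bhattacharyya distance measures in signal selection.
\emph{IEEE Trans. Commun. Technol.}, 15(1), 1967.

\bibitem[Sason(2015)]{sason}
I.~Sason.
Tight bounds for symmetric divergence measures and a refined bound for lossless source coding.
\emph{IEEE Trans. Inform. Theory}, 61(2), 2015. arXiv:1403.7164.

\bibitem[Tong et al.(2026)]{tong}
X.~Tong, Y.~Zeng, and J.~Zhang.
Out of support, not out of reach: In-context learning with unsupported instructions and composed tasks.
arXiv:2610.23528, 2026.

\bibitem[Xu et al.(2026)]{xu}
Y.~Xu, Y.~Yuan, and R.~Zhan.
Autoregressive learning in joint KL: Sharp oracle bounds and lower bounds.
arXiv:2605.12316, 2026.

\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:theory}}

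\subsection{Proof of Theorem~\ref{thm}}\label{app:main}

Both phases use the following form of the Bhattacharyya bound.

\begin{lemma}[Likelihood Comparison]\label{lem}
Let $\cD$ consist of $n$ independent demonstrations of $\theta\in\mathcal F$. Let $\zeta\in\Xi_t$ and $\varepsilon=\tv(P_{\theta_{1:t}},P_{\theta_{1:t-1},\zeta})$. Then
\[
\Pr\bigl[L_t(\zeta;\cD)\ge L_t(\theta_t;\cD)\bigr]\le e^{-n\varepsilon^2/2}.
\]
\end{lemma}

\begin{proof}
Put $p=P_{\theta_{1:t}}$ and $q=P_{\theta_{1:t-1},\zeta}$. The demonstrations truncated after $t$ tokens are independent samples $z_1,\dots,z_n$ from $p$, so $p(z_j)>0$ almost surely. Since $p$ and $q$ share all factors of \eqref{eq:joint} but the last, $L_t(\zeta;\cD)/L_t(\theta_t;\cD)=\prod_jq(z_j)/p(z_j)$. By Markov's inequality, the probability that this ratio is at least $1$ is at most
\[
\mathbb E\prod_{j=1}^n\sqrt{\frac{q(z_j)}{p(z_j)}}=\Bigl(\sum_z\sqrt{p(z)q(z)}\Bigr)^n.
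\]
As $pq=\min(p,q)\max(p,q)$, the Cauchy--Schwarz inequality gives
\[
\Bigl(\sum_z\sqrt{pq}\Bigr)^2\le\sum_z\min(p,q)\cdot\sum_z\max(p,q)=(1-\varepsilon)(1+\varepsilon)\le e^{-\varepsilon^2}.
\]
The equality holds because the two sums add up to $2$ and differ by $2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
We bound three bad events by union bounds. For the last two, we condition on the tasks and apply Lemma~\ref{lem}.
\begin{enumerate}
\item[(a)] \textbf{Coverage fails:} for some $t$, an element of $\Theta_t$ is missing from $\theta^1_t,\dots,\theta_t^{n_\theta}$. This has probability at most $DT(1-1/D)^{n_\theta}\le DTe^{-n_\theta/D}$.
\item[(b)] \textbf{A training comparison fails:} $L_t(\zeta;\cD_i)\ge L_t(\theta_t^i;\cD_i)$ for some $i$, $t$ and $\zeta\in\Xi_t\setminus\{\theta^i_t\}$. This has probability at most $n_\theta THe^{-n_xr^2/2}$.
\item[(c)] \textbf{An inference comparison fails:} $L_t(\zeta;\Dinfer)\ge L_t(\tilde\theta_t;\Dinfer)$ for some $t$ and $\zeta\in\Theta_t\setminus\{\tilde\theta_t\}$. This has probability at most $DTe^{-\ell c^2/2}$.
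\end{enumerate}
Outside (a) and (b), we have $\hat\Theta_t=\{\theta_t^i:i\in[n_\theta]\}=\Theta_t$ for every $t$. If (c) does not occur either, the learner returns $\tilde\theta$. This proves \eqref{eq:bound}.

Under the hypotheses of \eqref{eq:limit} we have $n_\theta\ge D$, so the first and last terms of \eqref{eq:bound} are each at most $0.01$. The middle term tends to $0$ as $n_x\to\infty$. The limit in \eqref{eq:limit} exists because, outside (b), the learner agrees with the rule that uses the exact sets $\{\theta_t^i:i\in[n_\theta]\}$, whose error probability does not depend on $n_x$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
At step $t$, the true index $i_t$ has likelihood $1$ on $\Dinfer$. Another index $i$ has likelihood $0$ unless $x_i=x_{i_t}$ in all $\ell$ demonstrations, which happens with probability $2^{-\ell}$. Hence event (c) has probability at most $dk\,2^{-\ell}\le0.01$. The rest of the proof of Theorem~\ref{thm} is unchanged.
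\end{proof}

\end{document}
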